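# Learning Separable Concave Utility from Revealed Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beigman and Vohra [1] asked whether a buyer's past purchases can be used to predict the purchase at new prices, and showed that concavity of the utility is not enough. Zadimoghaddam and Roth [2] gave learners for linear utility and for separable concave utility with bounded second derivative, and asked for tight sample bounds. Balcan, Daniely, Mehta, Urner and Vazirani [3] found them for linear utility, and extended the upper bound to piecewise linear utility with known breakpoints. All of these bounds grow with the number of goods.

This note finds the optimal rate for the whole class of bounded separable concave utilities, with no smoothness assumption and an arbitrary price distribution. The error in each good is measured in the buyer's own utility. When the optimal bundle is unique, the minimax expected error after $m$ observations is $\Theta(\log m/m)$ *for every number of goods $d\ge2$, with constants that do not depend on $d$*. The same upper bound holds for the utility lost by following the prediction, even without uniqueness. The learner runs in polynomial time. The lower bound already holds for an expected utility maximizer betting on one flip of a coin.

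## 1 Setup

A buyer chooses a bundle $x\in[0,\infty)^d$ and has utility
$$U(x)=\sum_{k=1}^d u_k(x_k).$$
Each $u_k$ is continuous, concave and nondecreasing, with $u_k(0)=0$. We normalize so that $U\le1$. A supply limit on a good is covered by making $u_k$ constant beyond the limit.

Dividing prices by the budget, we may take the budget to be 1. An *observation* is a pair $(p,x)$, where $p\in(0,\infty)^d$ and $x$ maximizes $U$ subject to $p\cdot x\le1$. Observations are independent and identically distributed. The learner knows neither $U$ nor the distribution.

The learner sees $m\ge3$ observations, then the prices of one more, and must name an affordable bundle $\hat x$. We measure its regret and its error by
$$\mathrm{Reg}=U(x)-U(\hat x),\qquad \mathrm{Err}=\sum_{k=1}^d\big|u_k(x_k)-u_k(\hat x_k)\big|.$$
Regret is the criterion of [2]. Error is the stricter one, since too much of one good cannot make up for too little of another. If the buyer picks at random among several optimal bundles, the error need not be learnable. So statements about Err assume that the optimal bundle is almost surely unique. Statements about Reg do not.

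Put $n=\lfloor m/3\rfloor$ and $\Lambda=\log_2(2n)$. Sections 2 to 6 construct one learner which, for every $d$, every $U$ and every distribution, has
$$E[\mathrm{Reg}]\le\frac{500\,\Lambda}{n},\qquad E[\mathrm{Err}]\le\frac{1000\,\Lambda}{n}.\tag{1}$$
Section 7 shows that for every $d\ge2$ and every learner there are instances with, respectively,
$$E[\mathrm{Reg}]\ge\frac1{24m},\qquad E[\mathrm{Err}]\ge\frac{\log_2(2m)}{128\,m}.\tag{2}$$

If $U$ is bounded by $V$ in place of 1, the bounds are multiplied by $V$, and the learner does not need to know $V$. In particular, normalizing each good separately gives $V\le d$.

For comparison, the bound of [2] depends on $d$ and on the second derivatives, and the bound of [3] is linear in the total number of linear pieces. The lower bound in [3] is linear in $d$, but it concerns exact prediction of the bundle, so it does not conflict with (1). For linear utility, general methods of inverse optimization give regret of order $\sqrt{\log d/m}$ [4], or $\log m/m$ times a polynomial in $d$ [5].

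Betting is a natural source of problems with large $d$. A strategy for $f$ coin flips is equivalent to a vector of $2^f$ final wealths satisfying one budget constraint, and expected utility is separable in those wealths [6]. By (1), the number of strategies we must observe in order to predict a bettor with bounded utility does not depend on $f$.

## 2 Convenient notation

Call a pair $(k,z)$ with $z>0$ a *unit*, and identify a bundle $x$ with the set of units having $z\le x_k$. Give the units the measure $\mu$ whose density is the left derivative $u_k'(z)$. Then $\mu(x)=U(x)$, and $\mu$ has total mass at most 1.

At an optimal bundle, moving a little money from one good to another cannot help. So there is a multiplier $\nu\ge0$ with
$$u_k'(z)\ge\nu p_k\ \text{ for } z\le x_k,\qquad u_k'(z)\le\nu p_k\ \text{ for } z>x_k.\tag{3}$$
This is the usual KKT threshold rule, applied to final wealths in [6]. The learner does not see $\nu$, and it changes from one observation to the next.

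Split the data into three blocks of $n$ observations. The first block, $(p^s,x^s)$ for $s=1,\dots,n$, is used to make the problem finite.

For each good $k$, the quantities $x_k^s$ cut $(0,\max_s x_k^s]$ into at most $n$ intervals, closed on the right. Call these intervals *items*, and number all the items $1,\dots,N$. For an item $i$ of good $k$, with length $|i|$, let

- $\theta_i=\mu(i)$ be its unknown *value*;
- $q_i=p_k|i|$ be its *cost* at prices $p$;
- $c_i=\max\{p_k^s|i| : s\le n,\ i\subseteq x^s\}$ be its *cap*, the most that was paid for it in the first block.

Each observation spends at most 1. Therefore
$$0<c_i\le1,\qquad \sum_i c_i\le n,\qquad \sum_i\theta_i\le1.$$
For a set $A$ of items we write $\theta(A)$ and $q(A)$ for its total value and cost.

A vector of fractions $y\in[0,1]^N$ defines a bundle $\hat x(y)$, whose $k$th coordinate is the sum of $y_i|i|$ over the items of good $k$. Since $u_k'$ is nonincreasing,
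$$p\cdot\hat x(y)=q\cdot y,\qquad u_k(\hat x_k(y))\ge\sum_{i\text{ of good }k}\theta_iy_i.\tag{4}$$

Now take an observation $(p,x)$ outside the first block. Call item $i$ *familiar* if $q_i\le c_i$. Divide the familiar items into three sets: $S$ holds those contained in $x$, $T$ those disjoint from $x$, and $W$ the rest. Averaging (3) over items gives
$$\frac{\theta_i}{q_i}\ \ge\ \nu\ \ge\ \frac{\theta_j}{q_j}\qquad\text{for } i\in S,\ j\in T.\tag{5}$$

The loss from working with familiar items is measured by
$$\rho=U(x)-\theta(S),\qquad \tau=\rho+\theta(W).$$
To bound it, give the new observation the index 0 and fix a unit $(k,z)$. Let $O=\{s\in\{0,\dots,n\}:x_k^s\ge z\}$, and consider three events:

1. $0\in O$, and $p_k^0$ is strictly the largest price in $O$.
2. $0\in O$, and $x_k^0$ is strictly the smallest quantity in $O$.
3. $0\notin O$, and $x_k^0$ is strictly the largest quantity outside $O$.

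By exchangeability, each has probability at most $1/(n+1)$.

Suppose the unit lies in $x$. If the first event fails, the unit lies in a familiar item. If the second also fails, that item is contained in $x$. So the unit contributes to $\rho$ only on the first or second event.

Suppose instead that the unit lies in an item of $W$. Then $x_k^0$ is interior to that item, so the second or third event occurs. Integrating over $\mu$ gives
$$E[\tau]\le\frac4n.\tag{6}$$

If $N=0$ we predict the zero bundle, whose regret and error both equal $\rho$. From here on we assume $N\ge1$, and we condition on the first block except when using (6).

The second block defines the polytope of *consistent valuations*, using ratio constraints of the kind introduced in [2]:
$$K=\Big\{v\ge0:\ \sum_iv_i\le1,\ \ \frac{v_i}{q_i}\ge\frac{v_j}{q_j}\ \text{ for all } i\in S,\ j\in T\text{ in each observation of the second block}\Big\}.$$
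It contains $0$, and by (5) it contains $\theta$.

## 3 Ranking errors on a few items

In this section and the next, $v$ is any random point of $K$ such that $v_i>0$ whenever $\theta_i>0$. A *fresh* observation is one that is independent of $v$ and the second block taken together.

Fix a set $R$ of $r\ge1$ items of positive value. Say that a valuation *violates* an observation on $R$ if $v_i/q_i<v_j/q_j$ for some $i\in S\cap R$ and $j\in T\cap R$. We seek the probability that $v$ violates a fresh observation on $R$. A general VC bound would lose a logarithm here, so we count more carefully.

Take any finite list of observations, indexed by $s$. For $w\in\mathbb R^R$ put
$$f_s(w)=\max\Big(0,\ \max_{i\in S_s\cap R,\ j\in T_s\cap R}\big(w_j-w_i+\ln(q_i^s/q_j^s)\big)\Big),$$
where an empty maximum is $-\infty$. The valuation $e^w$ violates observation $s$ exactly when $f_s(w)>0$.

Let $\pi_{s,w}$ be one of the affine functions in this formula that attains the maximum at $w$. Take it to be the zero function if $f_s(w)=0$. Label $w$ by the gradient of $\sum_s\pi_{s,w}$.

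Suppose $w$ and $w'$ have the same label. Then $\sum_s\pi_{s,w}$ and $\sum_s\pi_{s,w'}$ are parallel affine functions which both lie below $\sum_sf_s$ and both touch it. Hence they are equal, and
$$\sum_s\pi_{s,w}(w')=\sum_sf_s(w').$$
Since $\pi_{s,w}\le f_s$, equality holds term by term. So $f_s(w)=0$ implies $f_s(w')=0$, and the converse holds by symmetry. The label therefore determines the set of violated observations. This is a variant of the classical labelling of regions of a hyperplane arrangement by degree vectors, due to Pak and Stanley [7].

If exactly $\ell$ observations are violated, the label is a difference of two nonnegative integer vectors, each with sum $\ell$. So at most
$$\binom{\ell+r-1}{\ell}^2\tag{7}$$
sets of size $\ell$ occur as the set of violated observations.

We now use the double sample argument of [8]. Let the list consist of the second block and $n$ fresh observations. Let $Z$ be the number that $v$ violates on $R$. All of these are fresh, because $v\in K$. Hence
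$$1.62^Z\le\sum_{I}1.62^{|I|}\,\mathbf 1\{I\text{ lies in the fresh half}\},$$
where $I$ runs over the sets counted in (7).

The right side does not involve $v$. Its distribution is unchanged if we swap the $s$th members of the two halves, independently with probability $1/2$ for each $s$. After these swaps, a given set of size $\ell$ lies in the fresh half with probability at most $2^{-\ell}$. Therefore
$$E[1.62^Z]\le\sum_{\ell\ge0}0.81^\ell\binom{\ell+r-1}{\ell}^2\le\Big(\sum_{\ell\ge0}0.9^\ell\binom{\ell+r-1}{\ell}\Big)^2=10^{2r}.$$
Jensen's inequality gives $E[Z]\le2r\ln10/\ln1.62<10r$. Dividing by $n$, we have
$$P(v\text{ violates a fresh observation on }R)\le\frac{10|R|}{n}.\tag{8}$$
This also holds trivially when $R$ is empty.

## 4 Ranking errors on any number of items

Applied to all the items, (8) is useless once $N>n$. However, a mistake that involves a lot of value can be detected on a small random set of items.

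Let $A\subseteq S$ and $B\subseteq T$ be any sets, depending on $v$ and on the fresh observation, such that
$$\frac{v_i}{q_i}<\frac{v_j}{q_j}\qquad\text{for all } i\in A,\ j\in B.\tag{9}$$
Put $\Delta=\min(\theta(A),\theta(B))$. The sets are disjoint, so $\Delta\le1/2$.

Fix $\ell\ge1$ and make $2^{\ell+1}$ independent draws, independent of everything else. Each draw gives item $i$ with probability $\theta_i$, and nothing with the remaining probability. Let $R$ be the set of items drawn. These draws belong to the analysis only.

Suppose $\Delta\ge2^{-\ell}$. Then with probability at least $(1-1/e)^2$, the first half of the draws meets $A$ and the second half meets $B$. In that case $v$ violates the observation on $R$. Applying (8) conditionally on $R$ gives
$$P(\Delta\ge2^{-\ell})\le\frac{10\cdot2^{\ell+1}}{(1-1/e)^2\,n}\le\frac{51\cdot2^\ell}{n}.$$

With $J=\lceil\log_2n\rceil\le\Lambda$ we have
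$$\Delta\le2^{-J}+\sum_{\ell=1}^J2^{-\ell}\,\mathbf 1\{\Delta\ge2^{-\ell}\}.$$
Taking expectations,
$$E\big[\min(\theta(A),\theta(B))\big]\le\frac{1+51J}{n}\le\frac{52\Lambda}{n}.\tag{10}$$

So a consistent valuation rarely reverses two valuable sets, however many items there are. It may still give up a valuable set in exchange for a worthless one. The third block is used to correct this.

## 5 Choosing the valuation

Given a valuation $v$ and prices $p$, a *greedy purchase* takes the familiar items in decreasing order of $v_i/q_i$, until the budget or the familiar items run out. The last item taken may be fractional.

The learner will raise the scores of items it misses and lower the scores of items it buys wrongly. This is the idea of Winnow [9], and multiplicative updates were applied to inverse optimization in [4]. The usual entropy regularizer would cost $\ln N$. We use the Bose–Einstein entropy, scaled by the caps:
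$$H(v)=\sum_i\phi_i(v_i),\qquad \phi_i(z)=z\ln\Big(1+\frac{c_i}{z}\Big)+c_i\ln\Big(1+\frac{z}{c_i}\Big),\qquad\phi_i(0)=0.$$
Its derivatives are
$$\phi_i'(z)=\ln\Big(1+\frac{c_i}z\Big),\qquad \phi_i''(z)=-\frac{c_i}{z(z+c_i)}.$$

The function $z\ln(1+c/z)$ is concave, homogeneous of degree one, and increasing in both $z$ and $c$. So on $K$ the first terms of the $\phi_i$ sum to at most $\ln(1+n)$. The second terms sum to at most 1. Hence
$$0\le H\le1+\ln(1+n)\le2\Lambda\qquad\text{on }K.\tag{11}$$
For a vector of scores $G$, let
$$\Phi(G)=\max_{v\in K}\big(G\cdot v+H(v)\big).$$

Set $\eta=\min_ic_i/(48n^3)$, $\epsilon=\eta/(8n)$ and $Q=nN^2$. Choose points $\xi^1,\dots,\xi^L$ of $K$, with $L\le N$, that span the same linear space as $K$. The learner starts with $G^0=0$ and does the following for $t=1,\dots,n$.

1. Find $\bar v\in K$ with $G^{t-1}\cdot\bar v+H(\bar v)\ge\Phi(G^{t-1})-\eta/2$.

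2. Draw $\omega_1,\dots,\omega_L$ independently and uniformly from $\{1/Q,2/Q,\dots,1\}$, and put
$$v^t=(1-\epsilon)\bar v+\frac\epsilon N\sum_l\omega_l\,\xi^l.$$

3. Read the $t$th observation of the third block. Let $y'$ be a greedy purchase for $v^t$, with ties broken in favour of $S$. Record the missed and the extra fractions,
$$a_i=(1-y_i')\,\mathbf 1\{i\in S\},\qquad b_i=y_i'\,\mathbf 1\{i\notin S\}.$$

4. Put $G^t=G^{t-1}+a/8-b$.

At new prices, the learner computes the greedy purchase $y^t$ for each $v^t$, with ties broken by item number. It predicts the average of the $n$ bundles $\hat x(y^t)$, which is affordable by (4).

Step 2 is there to handle ties. Since $K$ is convex and contains 0, we have $v^t\in K$. If $\theta_i>0$ then some $\xi_i^l>0$, so $v_i^t>0$. Thus Sections 3 and 4 apply to $v^t$, and the $t$th observation is fresh for it.

The objective in step 1 is concave, and it varies by at most $2n+2\Lambda\le4n$ on $K$. So step 2 lowers it by at most $4n\epsilon=\eta/2$, and $v^t$ is within $\eta$ of optimal.

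We now show that $\Phi$ barely increases in a round. Fix $t$, and write $G=G^{t-1}$, $v=v^t$ and $g=a/8-b$. Let $v^\circ$ be the exact maximizer in $\Phi(G)$.

Since $\phi_i'(0+)=\infty$, we have $v_i^\circ>0$ unless coordinate $i$ vanishes on all of $K$. Such vanishing coordinates contribute zero to (12) and (14), and satisfy (13) trivially. For the other coordinates define
$$D_i(z)=\phi_i(v_i^\circ)+\phi_i'(v_i^\circ)(z-v_i^\circ)-\phi_i(z)\ \ge0.$$
The first order condition at $v^\circ$ gives
$$G\cdot v'+H(v')\le\Phi(G)-\sum_iD_i(v_i')\qquad\text{for all }v'\in K.\tag{12}$$

First apply (12) with $v'=v$, which gives $\sum_iD_i(v_i)\le\eta$. Let
$$\delta_i=\big|\min(v_i,2c_i)-\min(v_i^\circ,2c_i)\big|.$$
On $(0,2c_i]$ we have $-\phi_i''\ge1/(6c_i)$, so $D_i(v_i)\ge\delta_i^2/(12c_i)$. By the choice of $\eta$, and by Cauchy–Schwarz for the sum,
$$\delta_i\le\frac{c_i}2,\qquad\sum_i\delta_i\le\sqrt{12n\eta}\le\frac1n.\tag{13}$$

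Next add $g\cdot v'$ to both sides of (12), and maximize each coordinate on the right separately over $[0,\infty)$. The maximum is at the point where $\phi_i'(z)=\phi_i'(v_i^\circ)-g_i$. This gives
$$\Phi(G+g)-\Phi(G)\le\sum_i\psi_i,\qquad\psi_i=-c_i\ln\Big(1-\frac{v_i^\circ}{c_i}\big(e^{g_i}-1\big)\Big),\tag{14}$$
provided each logarithm has a positive argument. This is clear when $g_i\le0$, and is checked below when $g_i>0$.

Let $\lambda$ be the largest $v_i/q_i$ among items with $a_i>0$, and let $\lambda=0$ if there are none. If there are any, then $y'$ spends the whole budget on items of ratio at least $\lambda$. So in either case $\lambda\le v\cdot y'\le1$. Consequently $\lambda q_i\le c_i$ for every familiar item.

Suppose $a_i>0$. Then $v_i\le\lambda q_i\le c_i$, so (13) gives $v_i^\circ\le\lambda q_i+\delta_i\le3c_i/2$. Also $e^{a_i/8}-1\le a_i/7$. The quantity subtracted from 1 in (14) is therefore at most $3/14$. Using $-\ln(1-z)\le z/(1-z)$,
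$$\psi_i\le\frac{2}{11}\,a_iv_i^\circ\le\frac{a_i}{5}(\lambda q_i+\delta_i).$$

Suppose instead $b_i>0$. Then $v_i\ge\lambda q_i$, so $\min(v_i^\circ,2c_i)\ge\lambda q_i-\delta_i$. We have $1-e^{-b_i}\ge b_i/2$, and $\ln(1+z)\ge z/2$ on $[0,1]$. Hence
$$\psi_i\le-c_i\ln\Big(1+\frac{b_i\min(v_i^\circ,2c_i)}{2c_i}\Big)\le-\frac{b_i}{5}\min(v_i^\circ,2c_i)\le-\frac{b_i}5(\lambda q_i-\delta_i).$$

All other $\psi_i$ are zero. Finally, $q\cdot a-q\cdot b=q(S)-q\cdot y'\le0$, because $S$ is an affordable set of familiar items and a greedy purchase spends as much as it can. Summing in (14),
$$\Phi(G+g)-\Phi(G)\le\frac{\lambda}{5}(q\cdot a-q\cdot b)+\frac15\sum_i\delta_i\le\frac1n.$$

After $n$ rounds, (11) gives $\Phi(G^n)\le2\Lambda+1\le3\Lambda$. Since $\theta\in K$ and $H\ge0$, we also have $\theta\cdot G^n\le\Phi(G^n)$. Writing $a^t,b^t$ for the vectors of round $t$, we conclude that
$$\sum_{t=1}^n\theta\cdot a^t\le8\sum_{t=1}^n\theta\cdot b^t+24\Lambda.\tag{15}$$

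## 6 Error of the prediction

Inequality (15) bounds the value missed by the value bought wrongly, and (10) bounds the smaller of the two. We combine them.

In round $t$ let $A=\{i:a_i>0\}$ and $B=\{j\in T:b_j>0\}$. Every item of $B$ comes before every item of $A$ in the greedy order. Ties were broken in favour of $S$, so (9) holds.

Clearly $\theta\cdot b\le\theta(B)+\theta(W)$. Also, by (4) and the optimality of $x$,
$$\theta\cdot b-\theta\cdot a=\theta\cdot y'-\theta(S)\le U(x)-\theta(S)=\rho,$$
so $\theta\cdot b\le\theta(A)+\rho$. Together these give
$$\theta\cdot b\le\min(\theta(A),\theta(B))+\tau.$$
By (6) and (10), $E[\theta\cdot b^t]\le56\Lambda/n$. Substituting into (15),
$$\frac1n\sum_{t=1}^nE[\theta\cdot a^t]\le\frac{472\Lambda}{n}.\tag{16}$$

The purchase $y'$ used the buyer's answer to break ties. We must pass to the purchase $y$ that breaks them by item number.

Call a pair $i,j$ a *false tie* if $v_i^t/q_i=v_j^t/q_j$ but $\theta_i/q_i\ne\theta_j/q_j$. If the linear function $v\mapsto v_i/q_i-v_j/q_j$ is nonzero at $\theta$, then it is nonzero at some $\xi^l$. With everything else fixed, at most one value of $\omega_l$ makes it vanish at $v^t$. So the probability of any false tie in round $t$ is at most $N^2/Q=1/n$.

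Suppose there is no false tie. The purchases $y$ and $y'$ agree outside one set $C$ of tied items, possibly empty, and they spend the same amount on $C$. The ratio $\theta_i/q_i$ is constant on $C$, so
$$\sum_{i\in C}\theta_iy_i=\sum_{i\in C}\theta_iy_i'.\tag{17}$$
By (4), the regret of $\hat x(y)$ satisfies
$$U(x)-U(\hat x(y))\le\rho+\theta(S)-\theta\cdot y'\le\theta\cdot a+\tau.\tag{18}$$

For the error we use the *shortfall*
$$\mathrm{Sh}(\hat x)=\sum_k\big(u_k(x_k)-u_k(\hat x_k)\big)_+.$$
For any affordable bundle, $\mathrm{Err}=2\,\mathrm{Sh}-\mathrm{Reg}\le2\,\mathrm{Sh}$. We show that the shortfall obeys the bound in (18) when the optimal bundle is unique.

Put $\beta_i=\theta_i(\mathbf 1\{i\in S\}-y_i)$ and $C'=C\setminus W$. By (4),
$$\mathrm{Sh}(\hat x(y))\le\rho+\sum_k\Big(\sum_{i\text{ of good }k}\beta_i\Big)_+.$$
For $i\notin C'$ we have $(\beta_i)_+=\theta_ia_i$. For the remaining items, (17) gives
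$$\sum_{i\in C'}\beta_i\le\sum_{i\in C'}\theta_ia_i+\theta(W).$$
It is therefore enough to show that the sums of $\beta_i$ over $C'$, taken good by good, do not have opposite signs.

This is clear if $C'\subseteq S$ or $C'\subseteq T$. Otherwise take any $i\in C'\cap S$ and $j\in C'\cap T$. Both inequalities in (5) are then equalities. By (3) and concavity, in each of the two goods the marginal utility equals $\nu$ times the price on the item, and also between the item and the purchased quantity. If the goods were different, moving a little money from the first to the second would give another optimal bundle. So all of $C'$ lies in one good, and only one of the sums can be nonzero. Hence
$$\mathrm{Sh}(\hat x(y))\le\theta\cdot a+\tau.\tag{19}$$

Regret and shortfall are at most 1, so false ties add at most $1/n$ to their expectations. Both are convex in $\hat x$, so their value at the average bundle is at most their average over $t$. Lastly, $v^t$ has the same expected performance on the test observation as on the $t$th observation, since both are fresh.

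By (6), (16), (18) and (19), the expected regret and the expected shortfall are each at most
$$\frac{472\Lambda+4+1}{n}\le\frac{500\Lambda}{n}.$$
This proves (1).

## 7 Example

We now show that the logarithm is needed, even for a bettor who stakes on one fair coin. Take $u_1=u_2=u$, where $x_1$ and $x_2$ are the final wealths after tails and heads. Any further goods are worthless and have price 1.

Let $M=2^h$ satisfy $2m<M\le4m$. The breakpoints of $u$ in $(0,1)$ are the $M-1$ multiples of $1/M$. A breakpoint $z$ has *height* $\ell\in\{1,\dots,h\}$ if it is an odd multiple of $r_z=2^{\ell-1}/M$.

Choose $\sigma_z\in\{1,3\}$ independently and uniformly for each breakpoint. The slope of $u$ starts at $1/2$. At a breakpoint $z$ of height $\ell$, the logarithm of the slope drops by $\sigma_z10^\ell\gamma$. Beyond 1 the slope is zero. Take $\gamma>0$ so small that the slope on $(0,1)$ is at least $1/4$ for every choice of $\sigma$. Note that $U\le1$.

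To generate prices, choose a breakpoint $z$ uniformly. If it has height $\ell$, set
$$(p_1+p_2)z=1,\qquad \ln(p_1/p_2)=2\cdot10^\ell\gamma.$$
Thus the bettor has wealth $z$ and is offered slightly favourable odds on heads. The budget line consists of the bundles
$$x=(z-t\,p_2/p_1,\ z+t).$$
Utility is concave in $t$, and strictly increasing just to the left of $t=0$.

For $0<t<r_z$, both wealths lie in $(z-r_z,z+r_z)$. The derivative in $t$ has the sign of $2\cdot10^\ell\gamma$ minus the total drop in log slope between the two wealths. This total includes the drop at $z$. The other breakpoints of the interval contribute at most
$$\sum_{j<\ell}2^{\ell-j}\cdot3\cdot10^j\gamma<\tfrac34\,10^\ell\gamma.$$

If $\sigma_z=3$, the derivative is negative and the bettor declines the bet, so $x_2=z$.

If $\sigma_z=1$, the derivative is positive up to $t=r_z$. The point $z+r_z$ is either 1 or a breakpoint of greater height, so the derivative is negative just beyond it. Hence $x_2=z+r_z$.

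In both cases the maximizer on the budget line is unique. No bundle off the line is optimal, since its spare money could be put on either outcome to give two maximizers on the line. So the optimal bundle is unique, and it reveals only $\sigma_z$.

Given the test breakpoint $z$, the probability that it is absent from the data is at least $1-m/(M-1)\ge1/2$. In that case the prediction is independent of $\sigma_z$. Since
$$\mathrm{Err}\ge\tfrac14\,\big|x_2-\min(\hat x_2,1)\big|,$$
the conditional expected error is at least $r_z/8$.

There are $M/2^\ell$ breakpoints of height $\ell$, so $\sum_zr_z=h/2$. Therefore
$$E[\mathrm{Err}]\ge\frac1{M-1}\cdot\frac12\cdot\frac h{16}\ge\frac{\log_2(2m)}{128\,m}.$$
This is an average over $\sigma$, so it holds for some fixed $\sigma$.

The regret bound needs only two utilities. Let $u_k(z)=\alpha_k\min(z,1)$ for $k=1,2$, where $(\alpha_1,\alpha_2)$ is $(2/3,1/3)$ or $(1/3,2/3)$ with equal probability. Let the prices be $(1,1)$ with probability $1/(2m)$, and $(1/2,1/2)$ otherwise.

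The common prices reveal nothing. With probability at least $1/(4m)$, the rare prices occur at the test and not in the data. Then any affordable prediction has mean utility at most $1/2$, while the optimum is $2/3$. So $E[\mathrm{Reg}]\ge1/(24m)$, which completes the proof of (2).

## 8 Efficient Calculation

Suppose the observations are rational. There are $N\le dn$ items, found by sorting. The polytope $K$ has at most $nN^2+N+1$ linear constraints. The points $\xi^l$ are found one at a time by linear programming, each outside the span of the earlier ones.

Step 1 maximizes an explicit, bounded concave function over $K$ to additive accuracy $\eta/2$. The ellipsoid method [10], run in the linear span of $K$, does this in time polynomial in the size of the data and in $\log(1/\eta)$. The latter is itself polynomial in the size of the data. The numerical error has already been allowed for in (13).

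Step 2 draws at most $N$ integers between 1 and $nN^2$. Each greedy purchase is a sort. So training takes $n$ convex programs, a prediction takes $n$ sorts, and the total time is polynomial in $d$, $m$ and the bit length of the data.

## 9 Conclusion

A buyer with bounded separable concave utility can be predicted, with error measured good by good in the buyer's own utility, at the minimax rate $\Theta(\log m/m)$. Equivalently, expected error $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ observations as $\varepsilon\to0$. Up to a constant factor, the problem with any number of goods is no harder than the problem with two.

Two questions remain. For regret alone, (1) and (2) differ by a factor of $\log m$, and we do not know which is the true rate. The proof also assumes that the buyer optimizes exactly, since this is what places $\theta$ in $K$. It would be useful to know whether a rate free of $d$ survives when the buyer makes mistakes.
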